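# Long Spells and Attrition Bias in Panel Quantile Regression: Two Thresholds in the Hausman–Wise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether permanent attrition leaves enough long spells for quantile regression with individual effects to work. In the Hausman–Wise model the answer depends on the intraclass correlation $r$ of the selection index. Unless a bias constant happens to vanish, the estimator is inconsistent for $r<1/2$ and consistent but dominated by bias for $1/2<r<2/3$. It is asymptotically normal and correctly centered for $r>2/3$. Stronger selection therefore helps, and inverse probability weights move neither threshold. We propose an unweighted estimator that keeps only the longest spells. It needs no model of attrition and is asymptotically normal for every $r>0$. Up to subpolynomial factors its rate is $N^{-r}$ for $r\le 1/2$, and it is faster than $N^{-1/2}$ for $r>1/2$. No estimator has a better exponent, even if the propensity score is known and the outcome that caused each exit is revealed.

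## 1. Introduction

Long panels allow each subject to serve as its own control, and the theory of fixed effects estimators expresses this by letting the number of periods $T$ grow. But a subject who faces a constant risk of leaving supplies a geometric number of observations, however long the study lasts. Harding and Lamarche (2019) combine large-$T$ quantile regression with the permanent, outcome-dependent attrition of Hausman and Wise (1979). We ask when these two ingredients are compatible, and how much can be learned when they are not.

For balanced panels the theory is well developed (Koenker 2004; Kato, Galvao and Montes-Rojas 2012; Galvao, Gu and Volgushev 2020; Lamarche and Parker 2023). Most recently, Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) obtain the $1/T$ bias of the unsmoothed estimator. Czarnowske and Stammann (2026) study fixed effects estimators in large unbalanced panels. Harding and Lamarche weight by inverse one-period retention probabilities and state a $\sqrt{NT}$ limit. Their argument takes each weighted response indicator to have mean one. Under permanent exit that mean is instead the probability of having survived to the previous period. We know of no limit theory for these estimators when most spells stay short and their lengths depend on the outcomes.

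This paper makes three contributions. First, we expand the estimator assuming only that the *average* spell diverges. Each observation adds information, while each subject adds a bounded amount of bias. With $N$ subjects and $M$ observations, consistency thus requires $M\gg N$ and conventional inference requires $M\gg N^2$. In the Hausman–Wise model these conditions give the thresholds $r=1/2$ and $r=2/3$. Second, we give an estimator that is asymptotically normal on both sides of both thresholds. Third, we show that it attains the minimax exponent. If exit does not depend on the outcome in this model, no polynomial rate is possible at all.

The mechanism is related to identification at infinity (Chamberlain 1986; Andrews and Schafgans 1998; Khan and Tamer 2010). Here the variable with large support is the unobserved individual effect, which the spell length reveals. Other approaches use refreshment samples (Hirano, Imbens, Ridder and Rubin 2001) or proxies for the heterogeneity (Sasaki 2015). It is known that mixtures of geometric durations can have power tails; see Fader and Hardie (2007) and, for a calculation like our Proposition 1, Jelenković and Tan (2013).

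Section 2 presents the model, the estimator and the general theory. Section 3 derives the thresholds and the optimal rate, Section 4 illustrates them, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Model and Proposed Estimator

### 2.1. Background

Fix $\tau\in(0,1)$. Subjects $i=1,\dots,N$ are i.i.d. Each has an unobserved type $\zeta_i$, which determines an effect $\alpha_i$ and a distribution $P_i$. Given the type, the pairs $(x_{it},u_{it})$, $t\ge1$, are i.i.d. with law $P_i$, and
$$Y_{it}=\alpha_i+x_{it}'\beta+u_{it},\qquad P_i(u\le0\mid x)=\tau. \tag{2.1}$$
The vector $x_{it}\in\mathbb R^p$ may include treatment indicators. We write $E_i$ for expectation under $P_i$.

**ASSUMPTION 1.** *For a constant $K\ge1$, $|x_{it}|\le K$ and the covariance matrix of $x$ under $P_i$ has eigenvalues at least $1/K$. The conditional density $f_i(u\mid x)$ is bounded by $K$, is $K$-Lipschitz in $u$, and satisfies $f_i(0\mid x)\ge1/K$. The support of $\alpha_i+u_{i1}$ is an interval.*

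Dependence between $\alpha_i$ and $P_i$ is unrestricted. As usual with individual effects, the regressors must vary within subjects.

Let $\psi_\tau(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. If subject $i$ is observed for $T_i$ periods, the weighted penalized estimator $(\hat\beta,\hat c)$ minimizes $\sum_i\ell_i(b,c)$, where
$$\ell_i(b,c)=\min_a\Big\{\sum_{t\le T_i}w_{it}\,\rho_\tau(Y_{it}-x_{it}'b-a)+\lambda\rho_\tau(a-c)\Big\}. \tag{2.2}$$
Here $c$ is the intercept and $\lambda\ge0$ is the penalty per subject. The choice $\lambda=0$ gives the fixed effects estimator.

### 2.2. Attrition

Let $s_{it}$ indicate that subject $i$ is still in the panel at time $t$.

**ASSUMPTION 2.** *We have $s_{i1}=1$ and $s_{it}=s_{i,t-1}1\{v_{it}\le\pi_{it}\}$ for $t\ge2$. The $v_{it}$ are i.i.d. uniform, independent of types, regressors and errors. The retention probability is $\pi_{it}=\pi_i(x_{it},u_{it})\in(0,1)$, where the function $\pi_i$ is determined by the type.*

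Exit may thus depend on the individual effect and on the current, missing outcome. Define the hazard $h_i=1-E_i\pi_i$ and the spell $L_i=\sum_{t\ge1}s_{it}$. Then
$$P(L_i>n\mid\zeta_i)=(1-h_i)^n,\qquad EL_i=E(1/h_i).$$
A study of length $T$ yields $T_i=\min(L_i,T)$ observations on subject $i$, and $M=\sum_iT_i$ in total.

We consider two choices of weights. The unweighted estimator has $w_{it}=1$. The weighted estimator has $w_{i1}=1$ and $w_{it}=1/\pi_{it}$ for $t\ge2$.

**ASSUMPTION 3 (Hausman–Wise).** *The retention probability is $\pi_{it}=\Phi(\gamma_0+\rho Y_{it}+x_{it}'\gamma)$, the effect $\alpha_i$ is normal with variance $\sigma_\alpha^2>0$, and*
$$\big|\log f_i(u\mid x)+u^2/(2\sigma_u^2)\big|\le K(1+|u|).$$

The errors need only have Gaussian tails, so slopes may differ across quantiles. We call the model *classical* if $P_i$ is the same for all subjects and $u$ is normal and independent of $x$. Put
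$$r=\frac{\rho^2\sigma_\alpha^2}{1+\rho^2\sigma_u^2+\rho^2\sigma_\alpha^2},\qquad \kappa=\frac{1-r}{r}.$$
In the classical model, $r$ is the correlation between a subject's latent probit indices at two dates, net of regressors. It increases with $|\rho|$.

**PROPOSITION 1.** *Under Assumptions 1–3 with $\rho\ne0$, $P(L_i>n)=n^{-\kappa+o(1)}$. In the classical model this tail is regularly varying. If $\rho=0$, then $h_i$ is bounded away from zero.*

Harding and Lamarche bound $\pi_{it}$ away from zero. Imposing such a floor on the probit changes $h_i$ by a bounded factor and leaves $\kappa$ unchanged.

### 2.3. Identification

Whether (2.2) identifies $\beta$ depends on the expected score of a completed spell. Fix $\lambda$ and compute $\ell_i$ with $T_i=L_i$. For $\lambda>0$, let $c_0$ solve $E\,\partial_c\ell_i(\beta,c_0)=0$. For $\lambda=0$, set $\hat c=c_0=0$. Define
$$S_i=-\nabla_b\ell_i(\beta,c_0),\qquad \mu=\lim_{n\to\infty}E\big[S_i1\{L_i\le n\}\big].$$
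The vector $\mu$ collects the biases due to incidental parameters, selection and shrinkage. It depends on neither $N$ nor $T$.

**PROPOSITION 2.** *Under Assumptions 1–2, $c_0$ exists and is unique, and $\mu$ is finite. In the classical model, suppose $\rho\neq0$ and $\rho\beta+\gamma\ne0$. Then, for either choice of weights and every $\gamma_0$ outside a discrete set, $\mu\ne0$ at $\lambda=0$ and at all sufficiently small $\lambda>0$.*

Even the true weights therefore fail to center the score. For larger $\lambda$ we do not prove that $\mu\ne0$, and we state this condition wherever it is used.

### 2.4. A Quantile Estimator

A short spell can carry as much bias as a long one while carrying little information. This suggests a two-step procedure.

**Step 1.** Order subjects by decreasing $T_i$, breaking ties by index. Let $M_k$ be the number of observations on the first $k$ subjects. Find the largest $k\le N$ such that
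$$M_k\ge k^2(\log N)^3.$$
Call it $\hat k$, with $\hat k=0$ if there is none.

**Step 2.** Compute the unweighted, unpenalized fixed effects estimator on these $\hat k$ subjects. Denote it by $\tilde\beta$.

Apart from the logarithm, $\hat k$ is the $g$-index (Egghe 2006) of the spell lengths. Neither step uses a propensity score or the value of $r$.

### 2.5. Asymptotic Theory

Let $\tilde x=x-E_i[f_i(0\mid x)x]/E_i[f_i(0\mid x)]$, and put
$$D_{0i}=E_i[\tilde x\tilde x'],\qquad D_{1i}=E_i[f_i(0\mid x)\tilde x\tilde x'].$$
Let $D_0$ and $D_1$ be their averages, weighted by $T_i$, over the subjects used in estimation. Define $\Sigma=\tau(1-\tau)D_1^{-1}D_0D_1^{-1}$. By Assumption 1, the eigenvalues of these matrices are bounded away from zero and infinity.

**THEOREM 1.** *Suppose Assumptions 1–2 hold, $\lambda$ is fixed, and $N,T\to\infty$ at any relative rate. For either choice of weights:*

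*(a) If $E(1/h_i)<\infty$ and $\mu\ne0$, then $\hat\beta$ is inconsistent.*

*(b) If $E(1/h_i)=\infty$, then $M/N\to_p\infty$, $\hat\beta$ is consistent, and*
$$\hat\beta-\beta=\frac NM D_1^{-1}\mu+\frac{\Sigma^{1/2}\mathcal Z_N}{\sqrt M}+o_p\Big(\frac NM+\frac1{\sqrt M}\Big),\qquad \mathcal Z_N\rightsquigarrow\mathcal N(0,I). \tag{2.3}$$

There is no condition on the shortest spell. Indeed, a positive fraction of subjects is observed only once.

**THEOREM 2.** *Suppose Assumptions 1–2 hold with fixed $K$, for a population that may change with $N$. If $P(\hat k\ge1)\to1$, then*
$$\sqrt{M_{\hat k}}\;\Sigma^{-1/2}(\tilde\beta-\beta)\rightsquigarrow\mathcal N(0,I).$$

The condition says only that some subject is observed at least $(\log N)^3$ times, which can be checked in the data.

Inference does not require density estimation. Following Ibragimov and Müller (2010), fix $J\ge2$, split the retained observations according to $t\bmod J$, and apply Step 2 to each part. The usual $t$-statistic formed from the $J$ estimates of a coefficient has a Student limit with $J-1$ degrees of freedom.

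## 3. The Hausman–Wise Model

In this section Assumptions 1–3 hold and
$$N^2/T\to0,\qquad \log T/\log N\to\nu\in[2,\infty].$$
The first requirement is implied by the growth condition in Harding and Lamarche's normality theorem. Write $\nu^*=\min(\nu,1/\kappa)$.

### 3.1. Case 1: A fixed penalty

**THEOREM 3.** *Let $\lambda$ be fixed. For either choice of weights:*

*(a) If $r<1/2$ and $\mu\ne0$, then $\hat\beta$ is inconsistent.*

*(b) If $1/2<r<2/3$, then $\hat\beta$ is consistent. If also $\mu\ne0$, then*
$$|\hat\beta-\beta|=N^{-(2r-1)/(1-r)+o_p(1)},\qquad \sqrt M\,|\hat\beta-\beta|\to_p\infty.$$
*In the classical model, choose $t_N$ with $NP(L_i>t_N)\to1$. Then*
$$(t_N/N)(\hat\beta-\beta)\rightsquigarrow D_1^{-1}\mu/\mathcal S,$$
*where $\mathcal S$ is positive stable with $Ee^{-s\mathcal S}=\exp\{-\Gamma(1-\kappa)s^\kappa\}$.*

*(c) If $r>2/3$, then $\sqrt M\,\Sigma^{-1/2}(\hat\beta-\beta)\rightsquigarrow\mathcal N(0,I)$.*

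Strong selection creates a few subjects who almost never leave. Their outcomes are almost unselected and their effects are accurately estimated. When $r>1/2$, these subjects supply nearly all the observations.

### 3.2. Case 2: A growing penalty

Harding and Lamarche fix $\lambda$ in their simulations and let it grow like $\sqrt T$ in their distribution theory. The latter choice can exceed every spell in the sample.

**PROPOSITION 3.** *Let $\lambda\asymp\sqrt T$, with either choice of weights. If $r>1/2$ and $\nu<2/\kappa$, then $\hat\beta$ is consistent. If $r<1/2$, or if $r>1/2$ and $\nu>2/\kappa$, then with probability tending to one all fitted effects equal the intercept. The estimator is then pooled quantile regression with the same weights.*

### 3.3. Case 3: A known propensity score

Could a better use of the propensity score improve on $\tilde\beta$? Define
$$\mathcal E=\begin{cases}r,& r\le1/2,\\[2pt] \tfrac12\{1+(1-\kappa)\nu^*\},& r>1/2.\end{cases}$$
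The second expression equals $r/(2-2r)$ when $\nu\ge1/\kappa$.

Fix $\gamma_0,\rho,\gamma,\sigma_u$ and the law of $\alpha_i$. Let $\mathcal P$ be the set of populations that satisfy Assumptions 1–3 with these values, a fixed $K$, and $|\beta|\le1$.

**THEOREM 4.** *Let $\epsilon>0$.*

*(a) If $\rho\ne0$, then $P(\hat k\ge1)\to1$ uniformly over $\mathcal P$, so Theorem 2 applies. Moreover,*
$$\sup_{\mathcal P}P\big(|\tilde\beta-\beta|>N^{-\mathcal E+\epsilon}\big)\to0.$$

*(b) Let $p=1$ and let $K$ be sufficiently large. For every $\rho$,*
$$\liminf_{N\to\infty}\ \inf_{\bar\beta}\ \sup_{\mathcal P}P\big(|\bar\beta-\beta|\ge N^{-\mathcal E-\epsilon}\big)\ge\tfrac12,$$
*where the infimum is over all estimators. This holds even when $x_{it}$ is a treatment assigned by independent fair coins and the first missing outcome of every departing subject is revealed.*

The selection equation is the same throughout $\mathcal P$, so the estimators in (b) know it exactly. Revealing the missing outcome is an ideal version of the streaming sample of Harding and Lamarche. Neither piece of information improves the exponent. In particular, the rate $(NT)^{-1/2}$ is unattainable.

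## 4. An Illustration

The table evaluates our formulas at $\rho=\sigma_u=1$, with a fixed penalty, $\mu\ne0$ and $\nu\ge3$. Subpolynomial factors are omitted.

| $\sigma_\alpha^2$ | $r$ | Error using all subjects | Correctly centered? | Error of $\tilde\beta$ (optimal) |
|---|---|---|---|---|
| $1/2$ | $1/5$ | does not vanish | no | $N^{-1/5}$ |
| $3/2$ | $3/7$ | does not vanish | no | $N^{-3/7}$ |
| $3$ | $3/5$ | $N^{-1/2}$ | no | $N^{-3/4}$ |
| $6$ | $3/4$ | $N^{-3/2}$ | yes | $N^{-3/2}$ |

The first two rows use the control and treatment variances from Harding and Lamarche's electricity simulation, at its strongest level of selection. We borrow only these values. The treatment in that exercise is constant within households and falls outside Assumption 1.

## 5. Conclusions

Under permanent attrition, the behavior of panel quantile regression is governed by the tail of the spell distribution. In the Hausman–Wise model one correlation determines that tail. Weighting changes the bias constant but leaves the thresholds in place. Keeping the longest spells restores normal inference and attains the best possible exponent.

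Our results assume conditional independence over time and a retention rule that does not change with duration. Serial dependence, selection on lagged outcomes, and the subpolynomial factors in the minimax rate remain open.

## Appendix A. Proofs

Constants $C$ depend only on $(\tau,K,p)$ and, under Assumption 3, on its parameters and a bound for $|\beta|$. Let $\mathcal F=\sigma(\zeta_i,L_i:i\le N)$. Lemmas 1–4 allow the population to change with $N$.

**LEMMA 1.** *Let $Q_N$ be random convex functions with $Q_N(v)=-v'U_N+\frac12v'D_Nv+o_p(1)$ for each $v$. Suppose $U_N=O_p(1)$ and the symmetric matrices $D_N$ have eigenvalues in $[1/C,C]$. Then any minimizer of $Q_N$ equals $D_N^{-1}U_N+o_p(1)$.*

*Proof.* The convex function $Q_N(v)+v'U_N+\frac12v'(CI-D_N)v$ converges pointwise in probability to $C|v|^2/2$. By the convexity lemma of Pollard (1991), the convergence is uniform on compact sets. On a sphere of radius $\epsilon$ about $D_N^{-1}U_N$, the quadratic approximation exceeds its minimum by at least $\epsilon^2/(2C)$. By convexity, all minimizers lie inside that sphere with probability tending to one. ∎

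**The score.** Consider one subject, with residuals $e_t=Y_t-x_t'b$ and weights $w_t\ge0$ of total $W$. Suppose the residuals and $c$ are distinct. Let $m$ be the projection of $\sum_tw_t\psi_\tau(e_t-c)$ onto $[\lambda(\tau-1),\lambda\tau]$. The first-order condition for $a$ in (2.2) gives $\nabla\ell=-(S,m)$, where
$$S=\sum_t(\tau w_t-j_t)x_t,\qquad j_t=\min\Big\{w_t,\Big(\tau W-m-\sum_{s:\,e_s<e_t}w_s\Big)_+\Big\}. \tag{A.1}$$
Thus $j$ allocates the mass $\tau W-m$ to the lowest residuals. We have $\sum_t(\tau w_t-j_t)=m$ and $|\tau w_t-j_t|\le w_t$. Also, $\ell$ is affine on any region where the ordering of the residuals and $c$ is constant.

Changing the allocated mass by $\epsilon$ changes $j$ by at most $\epsilon$ in $\ell_1$-norm. Changing one weight by $\epsilon$, with the mass held fixed, changes $j$ by at most $2\epsilon$. Hence, for two pairs $(w,m)$ and $(w^*,m^*)$ on the same points,
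$$|S-S^*|\le K\big(4\|w-w^*\|_1+|m-m^*|\big). \tag{A.2}$$

**A coupling.** Write $P_i=(1-h_i)P_i^++h_iP_i^-$, where $dP_i^+\propto\pi_i\,dP_i$ and $dP_i^-\propto(1-\pi_i)\,dP_i$. Given $\mathcal F$, the observations are independent. The first has law $P_i$, and observations $2,\dots,L_i$ have law $P_i^+$.

Replace each of the latter, independently with probability $h_i$, by a fresh draw from $P_i^-$. Given $\mathcal F$, the resulting observations $(x_{it}^\circ,u_{it}^\circ)$ are i.i.d. with law $P_i$. Let $\ell_i^\circ(b)$ be the unweighted, unpenalized loss of the first $T_i$ of them. Let $R_i$ count the replacements, and put
$$\xi_i=1+R_i+\sum_{t\le L_i}(w_{it}-1),\qquad W_i=\sum_{t\le L_i}w_{it}\le L_i+\xi_i.$$

**LEMMA 2.** *We have $E(\xi_i\mid\zeta_i)\le3$. Almost surely, for every $c$, the function $b\mapsto\ell_i(b,c)-\ell_i^\circ(b)$ is Lipschitz with constant $9K(\xi_i+\lambda\wedge T_i)$.*

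*Proof.* We have $E(R_i\mid\mathcal F)=(L_i-1)h_i$. In the weighted case, $\sum_t(w_{it}-1)$ has conditional mean $(L_i-1)h_i/(1-h_i)$. The first claim follows because $E(L_i-1\mid\zeta_i)=(1-h_i)/h_i$.

Regard the original and modified samples as two weight vectors on their union. Their $\ell_1$-distance is at most $2\xi_i$, and $|m|\le\lambda\wedge T_i+\xi_i$. Thus (A.2) bounds the difference of the gradients off a finite union of hyperplanes in $(b,c)$. Both losses are continuous and piecewise affine, which proves the second claim. ∎

The next lemma conditions on the residuals. This use of concomitants is close to that of Arellano, Higgins and Weidner (2026).

**LEMMA 3.** *Let $S_n(\Delta)$ be the unweighted, unpenalized score at $b=\beta+\Delta$ of $n$ i.i.d. draws from $P_i$. For $|\Delta|\le1/(8K^3)$,*
$$S_n(\Delta)=\sum_t\tilde x_t\psi_\tau(u_t)-nD_{1i}\Delta+\varrho,$$
*where $|E\varrho|\le C(1+n|\Delta|^2)$ and $E|\varrho-E\varrho|^2\le C(\sqrt n+n|\Delta|)$.*

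*Proof.* Let $F$ be the distribution function of $e_t=u_t-x_t'\Delta$. Its density is at least $1/(2K)$ on $|y|\le1/(4K^2)$, and its $\tau$-quantile satisfies $|y_\tau|\le K|\Delta|$. Put $U_t=F(e_t)$ and $g(y)=E_i[\tilde x\mid e=y]$. Since $E_i[\tilde xf_i(0\mid x)]=0$, the Lipschitz condition gives
$$|g(y)|\le C\big(|F(y)-\tau|+|\Delta|\big)$$
on that interval. The bound extends to all $y$, because $|g|\le2K$ and $|F(y)-\tau|\ge1/C$ outside the interval.

Since $\sum_t(\tau-j_t)=0$, we can write
$$S_n(\Delta)=\sum_t\tilde x_t\psi_\tau(e_t-y_\tau)+\sum_t\{\tilde x_t-g(e_t)\}d_t+\sum_tg(e_t)d_t,$$
where $d_t=1\{U_t\le\tau\}-j_t$. The first sum differs from $\sum_t\tilde x_t\psi_\tau(u_t)$ by $n$ i.i.d. terms, each with mean $-D_{1i}\Delta+O(|\Delta|^2)$ and second moment $O(|\Delta|)$.

Let $H$ be $1/n$ plus the Kolmogorov distance between the empirical law of the $U_t$ and the uniform law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $EH^4\le Cn^{-2}$. The $d_t$ share a sign, so $\sum_t|d_t|\le nH$. If $d_t\ne0$, then $U_t$ lies between $\tau$ and the order statistic of rank $\lfloor\tau n\rfloor+1$, so $|U_t-\tau|\le H$.

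Given the residuals, the second sum has independent centered terms. Its second moment is therefore at most $CnEH\le C\sqrt n$. The third sum is bounded by $CnH(H+|\Delta|)$, whose $L^2$-norm is at most $C(1+\sqrt n|\Delta|)$. Combining the three sums proves the lemma. ∎

For an $\mathcal F$-measurable set $I$ of subjects, put
$$M_I=\sum_{i\in I}T_i,\qquad Z_I=\sum_{i\in I}\sum_{t\le T_i}\tilde x_{it}^\circ\psi_\tau(u_{it}^\circ),$$
and define $D_{0I},D_{1I}$ as in Section 2.5. We omit the subscript for the full sample. Given $\mathcal F$, $Z_I$ is a sum of $M_I$ independent, bounded, centered vectors with total covariance $\tau(1-\tau)M_ID_{0I}$. It therefore obeys the central limit theorem conditionally whenever $M_I\to_p\infty$.

Let $\delta\to_p0$ be positive and $\mathcal F$-measurable, and fix $v$. Integrating Lemma 3 along a segment gives
$$\sum_{i\in I}\{\ell_i^\circ(\beta+\delta v)-\ell_i^\circ(\beta)\}=-\delta v'Z_I+\tfrac12\delta^2M_Iv'D_{1I}v+\delta\mathcal R. \tag{A.3}$$
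By conditional independence across subjects and $\sum_I\sqrt{T_i}\le\sqrt{|I|M_I}$, with probability tending to one,
$$E(|\mathcal R|\mid\mathcal F)\le C_v\Big\{|I|+M_I\delta^2+\big(\sqrt{|I|M_I}+M_I\delta\big)^{1/2}\Big\}. \tag{A.4}$$

**LEMMA 4.** *Suppose in addition that $M_I\delta^2\ge1$ and $\sum_I(\xi_i+\lambda\wedge T_i)=o_p(M_I\delta)$. Then the estimator computed from $I$ equals $\beta+D_{1I}^{-1}Z_I/M_I+o_p(\delta)$.*

*Proof.* Since $|I|\le\sum_I\xi_i$, (A.4) gives $\mathcal R=o_p(M_I\delta)$. By Lemma 2, replacing $\ell_i^\circ$ with $\ell_i(\cdot,\hat c)$ changes (A.3) by $o_p(M_I\delta^2)$. Divide by $M_I\delta^2$ and apply Lemma 1. ∎

Let $B_N=N+\sum_i(\lambda\wedge T_i)$. Taking $\delta=(B_N/M)^{1/2}$ and using $\sum_i\xi_i=O_p(N)$, we obtain, for any sequence of penalties,
$$B_N/M\to_p0\quad\Longrightarrow\quad\hat\beta\to_p\beta. \tag{A.5}$$

**Proof of Proposition 1.** The case $\rho=0$ follows because $x$ is bounded. Otherwise put $\varsigma^2=1+\rho^2\sigma_u^2$ and $z=\rho\alpha_i/\varsigma$. Then $z$ is normal with variance $1/\kappa$, and $h_i=E_i\Phi(-\varsigma z-\rho u+O(1))$.

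The density $f_i$ is bounded by a constant times the sum of two normal densities with variance $\sigma_u^2$ and fixed means. Hence $h_i\le C\Phi(C-z)$. For a lower bound, integrate only over $|u+\rho\sigma_u^2z_+/\varsigma|\le1$. On this set the logarithms of the density and of the exit probability are at least $-\rho^2\sigma_u^2z_+^2/(2\varsigma^2)$ and $-z_+^2/(2\varsigma^2)$, respectively, up to $C(1+z_+)$. Therefore
$$\big|\log h_i+z_+^2/2\big|\le C(1+z_+). \tag{A.6}$$
It follows that $P(h_i\le\epsilon)=\epsilon^{\kappa+o(1)}$ as $\epsilon\to0$. The stated tail, uniformly over $\mathcal P$, now follows from
$$(1-1/n)^nP(h_i\le1/n)\le P(L_i>n)\le P\big(h_i\le(\log n)^2/n\big)+e^{-(\log n)^2}.$$

In the classical model, $h_i=h(z)=E\Phi(-z-\chi)$ for a bounded variable $\chi$. By Mills' ratio, the logarithmic derivatives of $h(z)$ and of the upper tail of $z$ are asymptotic to $-z$ and $-\kappa z$. Thus $P(h_i\le\epsilon)$ is regularly varying with index $\kappa$. Karamata's theorem (Feller 1971, XIII.5) gives $P(L_i>n)\sim\Gamma(1+\kappa)P(h_i\le1/n)$. ∎

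**Proof of Proposition 2.** For $\lambda>0$, let $\bar m(c)$ be the expectation of $m$ in (A.1) for a completed spell at $b=\beta$. It is continuous and nonincreasing. It is positive to the left of the support of $\alpha_i+u_{i1}$ and as $c\to-\infty$, and negative on the opposite side. On the event $L_i=1$ we have $m=(\lambda\wedge1)\psi_\tau(\alpha_i+u_{i1}-c)$. Since $h_i>0$, it follows that $\bar m$ is strictly decreasing on that support. Hence it has a unique zero.

Lemmas 2 and 3 give $|E(S_i\mid\mathcal F)|\le C\{E(\xi_i\mid\mathcal F)+\lambda\}$. The right side is integrable, so $\mu=E\{E(S_i\mid\mathcal F)\}$ exists.

Now take the classical model with $\lambda=0$. We may assume $\rho>0$, replacing $(Y,\tau)$ with $(-Y,1-\tau)$ if necessary. Put $\theta=\rho\beta+\gamma$ and $y=\gamma_0+\rho\alpha_i$, so that $\pi=\Phi(y+\theta'x+\rho u)$. The function $B(y)=E(\theta'S_i\mid y)$ is bounded and does not depend on $\gamma_0$. Thus $\theta'\mu$ is a Gaussian convolution of $B$ and is real analytic in $\gamma_0$. By completeness of the normal location family, its zeros are isolated unless $B=0$ almost everywhere. We show that $B(y)>0$ for all sufficiently negative $y$.

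As $y\to-\infty$, the mean retention probability $\bar\pi=1-h_i$ tends to zero. Also $\Phi(y+d)/\Phi(y)\to\infty$ for every $d>0$. Under $P_i^+$, therefore, $u\to\infty$ and $\theta'x\to\operatorname{ess\,sup}\theta'x$ in probability.

If $L_i=1$, then $S_i=0$. If $L_i=2$, then $|S_i|\le2K$, and on $u_2>u_1$ formula (A.1) gives
$$S_i=\min(1-\tau,\tau w_2)(x_2-x_1).$$
Since $w_2\ge1$ and $\operatorname{ess\,sup}\theta'x>E\theta'x$, spells of length two contribute at least a positive constant times $\bar\pi$ to $B(y)$.

If $L_i\ge3$, center the regressors in (A.1) at the observation $t\ge2$ with the largest weight. This gives
$$|S_i|\le4K\sum_{2\le s<t\le L_i}\min(1/\pi_{is},1/\pi_{it}).$$
Given $y$, the sum has expectation $\sum_{t\ge3}(t-2)\bar\pi^{t-3}E\min(\pi,\pi^*)$, where $\pi^*$ is an independent copy of $\pi$. For any $A$,
$$E\min(\pi,\pi^*)\le\bar\pi\{P_i^+(u\le A)+P_i(u>A)\}.$$
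Letting $y\to-\infty$ and then $A\to\infty$ shows that these spells contribute $o(\bar\pi)$. This proves the claim for $\lambda=0$. By (A.2), a penalty changes $\mu$ by at most $K\lambda$. ∎

**Proof of Theorem 1.** Let $G_i>0$ be the smallest gap among $c_0$ and the numbers $\alpha_i+u_{it}$, $t\le L_i$. The loss of a completed spell is affine on $2K|b-\beta|+|c-c_0|<G_i$. For any integrable subject-level variable $X_i\ge0$ and any $\epsilon_N\to_p0$, the law of large numbers gives
$$N^{-1}\sum_iX_i1\{G_i\le\epsilon_N\text{ or }L_i>T\}\to_p0. \tag{A.7}$$

We first show that $\hat\beta\to_p\beta$ implies $\hat c\to_p c_0$. Let $\lambda>0$. Subgradients of $\ell_i$ in $c$ are bounded by $\lambda$. Apply (A.7) with $c_0\pm\epsilon$ in place of $c_0$. The subgradients of $N^{-1}\sum_i\ell_i(\hat\beta,\cdot)$ at these two points converge to $-\bar m(c_0\pm\epsilon)$, which have opposite signs. The claim follows by convexity.

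(a) Here $EW_i<\infty$, and subgradients of $\ell_i$ in $b$ are bounded by $KW_i$. If $\hat\beta$ were consistent, (A.7) would imply that every $b$-subgradient of $N^{-1}\sum_i\ell_i$ at $(\hat\beta,\hat c)$ converges to $-\mu$. One of them is zero, contradicting $\mu\ne0$.

(b) Truncation and the law of large numbers give $M/N\to_p\infty$. Hence $\hat\beta$ is consistent by (A.5), and $\hat c\to_pc_0$. Put $\delta=N/M+M^{-1/2}$, so that $M\delta=N+\sqrt M$. Fix $v$ and $n$, and let $\mu_n=E[S_i1\{L_i\le n\}]$.

For the short spells $I_0=\{i:L_i\le n\}$, apply (A.7) with $X_i=W_i1\{L_i\le n\}$. This gives
$$\sum_{i\in I_0}\{\ell_i(\beta+\delta v,\hat c)-\ell_i(\beta,\hat c)\}=-\delta Nv'\mu_n+o_p(\delta N).$$
Both $Z_{I_0}$ and $\delta M_{I_0}$ are $o_p(N)$.

For the remaining subjects, use (A.3), (A.4) and Lemma 2. Put $\eta_n=E[(\xi_i+\lambda)1\{L_i>n\}]$, which tends to zero. The term $|I|$ in (A.4) and the sum of the Lipschitz constants both have expectation at most $CN\eta_n$. The other terms in (A.4) are $o_p(M\delta)$. Adding the two groups yields
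$$\frac1{M\delta^2}\sum_i\{\ell_i(\beta+\delta v,\hat c)-\ell_i(\beta,\hat c)\}=-\frac{v'(N\mu+Z)}{M\delta}+\tfrac12v'D_1v+\mathcal R_N,$$
where, by Markov's inequality,
$$\limsup_NP(|\mathcal R_N|>\epsilon)\le C_v(\eta_n+|\mu_n-\mu|)/\epsilon.$$
The remainder $\mathcal R_N$ does not depend on $n$, so it is $o_p(1)$. Lemma 1 and the central limit theorem for $Z$ give (2.3). ∎

**Proof of Theorem 2.** Since $P\{(L_i-1)h_i>y\}\le e^{-y}$, we have $\max_i(L_i-1)h_i\le2\log N$ with probability tending to one. On this event the retained set $I$ satisfies
$$\sum_{i\in I}E(\xi_i\mid\mathcal F)\le3\hat k\log N\le3\sqrt{M_I/\log N}.$$
Also $M_I\ge(\log N)^3$. Apply Lemma 4 with $\delta=M_I^{-1/2}$, followed by the central limit theorem.

The same argument applies to each of the $J$ parts in Section 2.5, in which subject $i$ has $T_i/J+O(1)$ observations. Their leading terms are conditionally independent and have asymptotically equal covariances. This gives the Student limit. ∎

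**Proof of Theorem 3.** If $r<1/2$, Proposition 1 gives $EL_i<\infty$, so Theorem 1(a) applies.

For $\rho\ne0$ and $0<a<\nu^*$, Proposition 1 and Chebyshev's inequality give
$$\#\{i:T_i\ge N^a\}=N^{1-\kappa a+o_p(1)}. \tag{A.8}$$
For $a>\nu^*$, we have $\max_iT_i\le N^a$ with probability tending to one. If $\kappa\le1$, then also $E(L_i\wedge N^a)=N^{(1-\kappa)a+o(1)}$. Together these facts imply
$$M=N^{1+(1-\kappa)\nu^*+o_p(1)}\qquad(\kappa\le1). \tag{A.9}$$

If $r>2/3$, then $\kappa<1/2$ and $\nu^*\ge2$. Hence $M/N^2\to_p\infty$, and (c) follows from (2.3).

If $1/2<r<2/3$, then $\nu^*=1/\kappa\in(1,2)$ and $M=N^{1/\kappa+o_p(1)}$. Thus $M^{-1/2}=o_p(N/M)$, and (2.3) gives the rates in (b). With probability tending to one, no spell reaches $T$. In the classical model, regular variation then gives $M/t_N\rightsquigarrow\mathcal S$ (Feller 1971, XIII.6). ∎

**Proof of Proposition 3.** If $\kappa<1$ and $\nu<2/\kappa$, then $B_N\le N^{1+(1-\kappa)\nu/2+o_p(1)}$. This is $o_p(M)$ by (A.9), since $\nu/2<\nu^*$. Consistency follows from (A.5).

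In the other cases, $\max_iW_i\le\max_iL_i+\sum_i\xi_i=o_p(\lambda)$. Subadditivity of $\rho_\tau$ gives
$$\sum_tw_{it}\rho_\tau(e_t-c)\le\sum_tw_{it}\rho_\tau(e_t-a)+W_i\rho_\tau(a-c).$$
Hence $a=c$ is the unique minimizer in (2.2) whenever $\lambda>W_i$. ∎

**Proof of Theorem 4.** (a) Take $a\in(r,\nu^*)$ and let $k$ be the count in (A.8). Since $1-\kappa a<a$, we have $M_k\ge kN^a\ge k^2(\log N)^3$ with probability tending to one. Hence
$$M_{\hat k}\ge N^{1+(1-\kappa)a+o_p(1)}.$$
The supremum of $1+(1-\kappa)a$ over this range of $a$ is $2\mathcal E$. All bounds hold along arbitrary sequences in $\mathcal P$, so Theorem 2 proves the claim.

(b) Rescale so that $\sigma_u=1$, and put $q=\Phi^{-1}(\tau)$. Let the $x_{it}\in\{0,1\}$ be independent fair coins, and write $Y_{it}=\alpha_i-q+e_{it}$. Model (2.1) holds whenever $e_{it}$ has conditional $\tau$-quantile $q+\beta x_{it}$.

It suffices to construct two populations with $\beta_+-\beta_-\ge2N^{-\mathcal E-\epsilon}$ for which the total variation distance between the laws of the data tends to zero. In both, exit follows the same randomized rule applied to $(Y_{it},x_{it})$.

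Call a subject *shifted* if $e\mid x\sim\mathcal N(\beta_\pm x,1)$. By the chain rule, the Kullback–Leibler divergence from such a subject, up to and including the first missing outcome, is at most $(\beta_+-\beta_-)^2/2$ times the expected number of outcomes seen.

*The case $r\ge1/2$.* Make every subject shifted, with $\beta_\pm=\pm N^{-\mathcal E-\epsilon}$. For $a>\nu^*$, stopping the study at $N^a+1$ leaves the outcomes seen unchanged with probability tending to one. The divergence of the stopped experiment is at most $N^{-2\mathcal E-2\epsilon+1+(1-\kappa)a+o(1)}$. This tends to zero for $a$ close to $\nu^*$, and Pinsker's inequality applies.

*The case $0<r<1/2$.* Shifting every subject would now reveal too much. For subjects with short spells we use an oscillating perturbation, as in deconvolution lower bounds (Fan 1991).

Write $\alpha_i=A_i+V_i$, where the two terms are independent and normal and $V_i\sim\mathcal N(0,(\log N)^{-2})$. Reveal $A_i$ to the analyst. Make subject $i$ shifted if $\rho A_i/\varsigma>\sqrt{2r\log N}$. Otherwise give $e$ the conditional density
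$$f_\pm(e\mid x)=\phi(e)\{1\pm\omega^{-1}x\sin(\omega e)\},$$
where $\omega^2\sim N^{r+2\epsilon/3}$ and $\cos(\omega q)=1$.

These densities integrate to one and have uniformly bounded derivatives. Integrating by parts twice shows that their distribution functions at $e=q$, $x=1$ equal $\tau\mp\omega^{-2}\phi(q)+O(\omega^{-3})$. Their conditional $\tau$-quantiles are therefore $q+\beta_\pm x$, with
$$\beta_\pm=\pm\omega^{-2}\{1+o(1)\}.$$
Use these same slopes for the shifted subjects. Both populations belong to $\mathcal P$ for large $K$ and $N$, and their slopes have the required separation.

Consider first the shifted subjects. Those with $\rho\alpha_i/\varsigma>\sqrt{2r\log N}-1$ contribute at most $N^{1-(\kappa-1)r+o(1)}=N^{2r+o(1)}$ expected outcomes, by (A.6) and $\kappa>1$. Any other shifted subject has $1/h_i\le N^{r+o(1)}$ and $|V_i|\ge\varsigma/|\rho|$. The latter event has superpolynomially small probability, so these subjects contribute $o(1)$. The total expected divergence is thus at most
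$$C\omega^{-4}N^{2r+o(1)}\to0.$$

Consider next the remaining subjects. With probability tending to one, all have $|V_i|\le1$, and hence $h_i\ge N^{-r-o(1)}$ by (A.6). So, under either population, all have $L_i<n=\lceil N^{r+\epsilon/3}\rceil$ with probability tending to one. It is enough to compare the laws of their first $n$ outcomes with none missing.

Given $A_i$ and the regressors, the variables $y_t=Y_{it}-A_i+q$, $t\le n$, have joint density
$$p_\pm(y)=p_0(y)\int\Pi_\pm(v)\,\mathcal N(dv;\bar v(y),s_n^2),\qquad s_n^2=\frac1{n+(\log N)^2},$$
where
$$\Pi_\pm(v)=\prod_{t\le n}\big\{1\pm\omega^{-1}x_{it}\sin\omega(y_t-v)\big\}.$$
Here $p_0$ is the joint density without the perturbation, and the normal law is the corresponding posterior of $V_i$.

The functions $\Pi_\pm$ are positive and $2\pi/\omega$-periodic, and $\Pi_-(v)=\Pi_+(v+\pi/\omega)$. They therefore have the same average over a period. By its Fourier series, the posterior reduced modulo $2\pi/\omega$ has a density, relative to the uniform law, that differs from one by at most
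$$2\sum_{j\ge1}\exp(-j^2\omega^2s_n^2/2)=o(1/N),$$
because $\omega^2s_n^2\sim N^{\epsilon/3}$. Hence $p_+/p_-=1+o(1/N)$ uniformly. These subjects together contribute $o(1)$ to the total variation distance.

The two groups are independent given the $A_i$, whose law is the same in both populations. Adding their contributions completes this case.

*The case $r=0$.* Use the oscillating densities for every subject. The hazards are bounded below, so all spells are shorter than $N^{\epsilon/3}$ with probability tending to one. The preceding argument applies. ∎
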